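**Letter**

Claude

*Autonomous unpublished manuscript*

# Push-Sum Based Algorithm With Inconsistent Constraint Sets: An Exact Condition for Stationarity, and Universal Dynamics When It Fails

Dear Editor,

This letter asks how the push-sum based algorithm of Xu et al. [1] behaves when the agents hold different compact convex constraint sets, possibly without a common point. The algorithm evaluates each gradient at a projected point, and it pulls the estimate toward the set with a force that stops growing beyond a threshold. We allow any positive, bounded, nondecreasing force, with time-varying unbalanced graphs and decaying step-sizes as in [1]. For $C^2$ strongly convex costs, we prove that all limit points are guaranteed to be stationary if and only if the force is strictly increasing, or there are two agents, or the dimension is at most two. With the force of [1], three agents in a sufficiently high dimension can be made to follow any prescribed equilibrium-free smooth flow on a compact manifold.

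Projected consensus [2] and subgradient-push [3] are basic tools of distributed optimization. On time-varying unbalanced graphs, a common constraint set was treated in [1] and [4], nonidentical sets in [5], and penalized inequality constraints in [6]. All these works presuppose a feasible point. However, limits set separately by different operators may conflict, and no single agent can tell this from its own data. To our knowledge, the behavior of the iteration of [1] in that situation has not been studied.

For inconsistent sets without costs, simultaneous projection methods find least-squares points [7], while cyclic projections approach cycles that have no variational description [8]. With a cost, the augmented Lagrangian method solves the closest feasible quadratic program [9], and methods with two step-sizes solve hierarchical problems [10]. These results suggest that the algorithm should find the cheapest compromise among the sets. In a different direction, competition models [11] and potential wells [12] are known to contain essentially arbitrary dynamics.

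The contribution of this letter is to determine when the algorithm settles. Theorem 1 gives convergence to the set of cheapest compromises for a strictly increasing force, for conflicts below the threshold, and for two agents. Theorem 2 gives stationarity in the plane. Theorem 3 constructs the arbitrary dynamics from polytopes and strongly convex costs, and Theorem 4 is the resulting classification. The theorem of [1], which concerns one common set, is not contradicted.

**Preliminaries:** We first fix the network model and the notations.

*Graph theory:* The agents $1,\dots,n$, with $n\ge2$, communicate over digraphs $\mathcal G(r)$, $r=0,1,\dots$, containing all self-loops. As in [3], $B_{ij}(r)$ is the reciprocal of the out-degree of $j$ if $j$ sends to $i$ at step $r$, and is zero otherwise.

*Assumption 1:* For some $H$, the union of any $H$ consecutive graphs is strongly connected.

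*Notations:* For a closed convex set $Y$, we write $P_Y$, $d_Y$ and $N_Y$ for the projection, the distance and the normal cone. The coordinates of $x\in\mathbb R^p$ are $x^1,\dots,x^p$, and $e_1,\dots,e_p$ is the standard basis. Smooth means $C^\infty$. Constants $C$ and nonnegative summable sequences $\kappa(r)$ may change from line to line.

**Main results:** Agent $i$ holds a convex cost $g_i:\mathbb R^p\to\mathbb R$ and a nonempty compact convex set $X_i$. Put $P_i=P_{X_i}$ and $\nu_i(x)=x-P_ix$. Let $D\ge1$ bound all subgradients of $g_i$ on $X_i$, for all $i$. The correction of agent $i$ is
$$f_i(x)=\sigma(\|\nu_i(x)\|)\frac{\nu_i(x)}{\|\nu_i(x)\|},\qquad f_i=0\text{ on }X_i .$$
Starting from $w_i(0)=1$ and arbitrary $y_i(0)$, the iteration is
$$z_i(r+1)=\sum_jB_{ij}(r)y_j(r),\qquad w_i(r+1)=\sum_jB_{ij}(r)w_j(r) \tag{1a}$$
$$x_i(r+1)=\frac{z_i(r+1)}{w_i(r+1)},\qquad s_i(r+1)=P_ix_i(r+1) \tag{1b}$$
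$$y_i(r+1)=z_i(r+1)-\beta(r)f_i(x_i(r+1))-\alpha(r)v_i(r) \tag{1c}$$
where $v_i(r)$ is any subgradient of $g_i$ at $s_i(r+1)$.

*Assumption 2:* The force $\sigma:(0,\infty)\to(0,1]$ is nondecreasing.

*Assumption 3:* The step-sizes are positive and nonincreasing, $\alpha(r)\le\beta(r)$, and
$$\sum_r\alpha(r)=\infty,\qquad\sum_r\beta^2(r)<\infty,\qquad\sum_r\frac{\alpha^2(r)}{\beta(r)}<\infty .$$

The algorithm of [1] is the case $X_i=X$ and $\sigma(t)=\min\{t,1\}$, and its step-sizes satisfy Assumption 3. Assumptions 1–3 are in force throughout. With $\psi(t)=\int_0^t\sigma$, define
$$\Psi(x)=\frac1n\sum_i\psi(\|\nu_i(x)\|),\qquad G(x)=\frac1n\sum_ig_i(P_ix)$$
$$S=\operatorname{argmin}\Psi,\qquad S^*=\operatorname{argmin}_SG .$$
The $i$th summand of $\Psi$ is convex and 1-Lipschitz, has $f_i$ as a subgradient, and grows linearly at infinity. Hence the *compromise set* $S$ is nonempty, compact and convex. It equals $\bigcap_iX_i$ if the sets intersect. For differentiable costs, put
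$$W(x)=-\frac1n\sum_i\nabla g_i(P_ix) \tag{2}$$
and call $x\in S$ *stationary* if $W(x)\in N_S(x)$. If the sets intersect, the stationary points are exactly the constrained minimizers.

Let $\bar y(r)$ and $\bar v(r)$ be the averages of the $y_i(r)$ and the $v_i(r)$, and let $m_0=\max_i\|y_i(0)-\bar y(0)\|$. The perturbed push-sum estimate [3, Lemma 1] gives $C_0\ge0$ and $\rho\in(0,1)$, depending only on the graphs and on $p$, such that
$$\|x_i(r+1)-\bar y(r)\|\le\varepsilon(r):=C_0\Big(\rho^rm_0+(1+D)\sum_{l<r}\rho^{r-1-l}\beta(l)\Big). \tag{3}$$
For the complete graph one may take $C_0=0$. The sequence $\varepsilon(r)$ is square-summable, so all $x_i(r)$ have the same set $\omega$ of limit points as $\bar y(r)$. Averaging (1c) gives
$$\bar y(r+1)=\bar y(r)-\frac{\beta(r)}n\sum_if_i(x_i(r+1))-\alpha(r)\bar v(r). \tag{4}$$
Write $\Psi^*=\min\Psi$. Expanding the square and using the subgradient inequality, we get, for all $q\in S$,
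$$\begin{aligned}\|\bar y(r+1)-q\|^2\le{}&\|\bar y(r)-q\|^2-2\beta(r)\big(\Psi(\bar y(r))-\Psi^*\big)\\&-2\alpha(r)\langle\bar v(r),\bar y(r)-q\rangle+\kappa(r)\end{aligned}\tag{5}$$
with $\kappa=4\beta\varepsilon+(1+D)^2\beta^2$.

The first lemma describes $S$. The nearest pairs in its second part are classical [13].

*Lemma 1:* (a) Let $x,x'\in S$. One of $\nu_i(x)$ and $\nu_i(x')$ is a nonnegative multiple of the other. If their lengths differ, then $\sigma$ is constant on the open interval between these lengths.

(b) Let $n=2$, let $v$ be the least-norm point of $X_2-X_1$, and put $E=X_1\cap(X_2-v)$. Then $E-E\perp v$, and $S=E+Iv$ for a closed interval $I\subseteq[0,1]$. Moreover, $P_1(a+tv)=a$ and $P_2(a+tv)=a+v$ for $a\in E$ and $t\in[0,1]$.

*Proof:* (a) Write $\nu=\nu_i(x)$ and $\nu'=\nu_i(x')$. Then
$$\psi\Big(d_{X_i}\big(\tfrac{x+x'}2\big)\Big)\le\psi\Big(\tfrac{\|\nu+\nu'\|}2\Big)\le\psi\Big(\tfrac{\|\nu\|+\|\nu'\|}2\Big)\le\tfrac{\psi(\|\nu\|)+\psi(\|\nu'\|)}2 .$$
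Since $\Psi$ is constant on $S$, equality holds throughout for every $i$. As $\psi$ is strictly increasing, the second equality gives the first claim. The third equality makes $\psi$ affine between the two lengths.

(b) We always have $d_{X_1}(x)+d_{X_2}(x)\ge\|v\|$. Equality holds exactly when $x=a+tv$ with $a\in E$ and $t\in[0,1]$, and the projections are then as stated. If the inequality is strict, some such point is no farther from either set and is closer to one, so $x\notin S$. Thus $S=E+Iv$, where $I$ is the set of minimizers of $\psi(t\|v\|)+\psi((1-t)\|v\|)$ on $[0,1]$. For $a,a'\in E$, both $v\pm(a-a')$ lie in $X_2-X_1$, so $a-a'\perp v$. ■

The next lemma follows the usual pattern of hierarchical minimization [10].

*Lemma 2:* Let $Y\subseteq S$ be nonempty, closed and convex. Let $\Gamma$ be continuous on $\mathbb R^p$, positive on $S\setminus Y$, and bounded below by $-C(1+d_Y)$. If
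$$\langle\bar v(r),\bar y(r)-P_Y\bar y(r)\rangle\ge\Gamma(\bar y(r))-C\varepsilon(r) \tag{6}$$
for all $r$, then $d_Y(\bar y(r))\to0$.

*Proof:* Fix $\eta>0$. The open sets $\{K(\Psi-\Psi^*)+\Gamma>0\}$ increase with $K$ and cover $\{d_Y\ge\eta\}$. By compactness and the linear growth of $\Psi$, there are $K,c>0$ such that $K(\Psi-\Psi^*)+\Gamma\ge c$ on $\{d_Y\ge\eta\}$.

At the steps with $\beta(r)<K\alpha(r)$, we have $\alpha(r)\le K\alpha^2(r)/\beta(r)$, so $\alpha$ has a finite sum over these steps. Put $a(r)=d_Y^2(\bar y(r))$ and use (5) with $q=P_Y\bar y(r)$. Whenever $a(r)\ge\eta^2$, we obtain
$$a(r+1)\le(1+\kappa(r))a(r)-2c\alpha(r)+\kappa(r). \tag{7}$$
The increments of $\bar y$ tend to zero. So, for large $r$, $a(r)<\eta^2$ implies $a(r+1)\le4\eta^2$. Therefore $u(r)=\max\{a(r),4\eta^2\}$ eventually satisfies $u(r+1)\le(1+\kappa(r))u(r)+\kappa(r)$, and it converges. If its limit exceeded $4\eta^2$, summing (7) would contradict $\sum_r\alpha(r)=\infty$. Since $\eta$ is arbitrary, $a(r)\to0$. ■

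*Theorem 1:* We always have $d_S(x_i(r))\to0$. Furthermore, $d_{S^*}(x_i(r))\to0$ in each of the following cases:

(a) Every $\nu_i$ is constant on $S$. This holds if $\sigma$ is strictly increasing, or if the sets intersect. For $\sigma(t)=\min\{t,1\}$, it also holds if some point of $S$ is at distance less than 1 from every $X_i$.

(b) $n=2$.

If, in either case, the costs are strictly convex, then each $s_i(r)$ converges to a limit independent of the graphs, the step-sizes and the initial values. In case (a), so does $x_i(r)$.

*Proof:* The first claim is Lemma 2 with $Y=S$ and $\Gamma=-Dd_S$. The sufficient conditions in (a) follow from Lemma 1(a) and from $S=\bigcap_iX_i$ for intersecting sets.

In both cases $S^*$ is convex, and
$$\nu_i(P_{S^*}x)=\nu_i(x)\quad\text{for all }x\in S\text{ and all }i. \tag{8}$$
In case (a), this is because $G$ agrees on $S$ with the convex function $\frac1n\sum_ig_i(x-\nu_i)$, where the $\nu_i$ are constant. In case (b), $S^*=E^*+Iv$, where $E^*$ is the set of minimizers of $g_1(a)+g_2(a+v)$ on $E$. Orthogonality then gives $P_{S^*}(a+tv)=P_{E^*}a+tv$.

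Let $y=\bar y(r)$, $q=P_{S^*}y$ and $s_i=s_i(r+1)$. We have
$$y-q=(s_i-P_iq)+(\nu_i(y)-\nu_i(q))+(P_iy-s_i)$$
with $\|P_iy-s_i\|\le\varepsilon(r)$. Taking the inner product with $v_i(r)$ and averaging proves (6) for $Y=S^*$ and
$$\Gamma(y)=G(y)-\min_SG-\frac Dn\sum_i\|\nu_i(y)-\nu_i(P_{S^*}y)\| .$$
By (8), $\Gamma>0$ on $S\setminus S^*$. Since $G$ is bounded and each $\nu_i$ is 1-Lipschitz, Lemma 2 applies. Finally, strict convexity makes $S^*$ a point in case (a), and $E^*$ a point in case (b). ■

*Remark 1:* Suppose that the costs are Lipschitz and that $v_i(r)$ is taken at $x_i(r+1)$ instead of $s_i(r+1)$. With $g=\frac1n\sum_ig_i$, Lemma 2 then applies to $Y=\operatorname{argmin}_Sg$ and $\Gamma=g-\min_Sg$, for every $\sigma$. Thus the failure in Theorem 3 below needs both features of [1]: the flat force and the gradient at the projected point.

Now let the costs be $C^2$, so that $W$ is bounded and has a Lipschitz constant $L$. By the theory of maximal monotone operators [14], the inclusion $\dot\eta\in W(\eta)-N_S(\eta)$ has a unique solution from each point of $S$, with $\|\dot\eta\|\le\sup\|W\|$. It defines a continuous semiflow $\Phi_t$ of Lipschitz maps on $S$, whose rest points are the stationary points.

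The sequence $\bar y$ is bounded, and $\|\bar v(r)+W(\bar y(r))\|\le C\varepsilon(r)$. Hence (5) shows that $y=\bar y$ satisfies, for all $q\in S$,
$$\|y(r+1)-q\|^2\le\|y(r)-q\|^2+2\alpha(r)\langle W(y(r)),y(r)-q\rangle+\kappa(r). \tag{9}$$
Put $t_r=\sum_{l<r}\alpha(l)$ and $R_h=P_S\circ(\mathrm{Id}+hW)$. The next lemma is a form of the asymptotic pseudotrajectory method [15].

*Lemma 3:* For $C^2$ costs and $t>0$, we have $\Phi_t(\omega)=\omega$. Also, $(R_{t/N})^N\to\Phi_t$ uniformly on $S$ as $N\to\infty$.

*Proof:* Let $y(r)$ be any bounded sequence satisfying (9), let $\eta$ be a solution of the inclusion, and put $b(r)=\|y(r)-\eta(t_r)\|^2$. The normal vector $W(\eta)-\dot\eta$ is bounded. So, for fixed $y$ and almost all times,
$$\tfrac d{dt}\|y-\eta\|^2\le2\langle W(\eta),\eta-y\rangle+Cd_S(y).$$
Integrate over $[t_r,t_{r+1}]$ with $y=y(r+1)$, and add (9) with $q=\eta(t_r)$. This gives
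$$\begin{aligned}b(r+1)\le{}&(1+2L\alpha(r))b(r)+\kappa(r)\\&+C\alpha(r)\big[\alpha(r)+\|y(r+1)-y(r)\|+d_S(y(r+1))\big].\end{aligned}$$
The iterates of $R_h$ satisfy (9) with $\alpha=h$ and $\kappa=Ch^2$, so Gronwall's inequality proves the second claim.

For $y=\bar y$, the bracket tends to zero. Hence $\bar y(l)-\Phi_{t_l-t_r}(P_S\bar y(r))\to0$ as $r\to\infty$, uniformly for $0\le t_l-t_r\le t+1$. Given either of the indices $r$ and $l$, the other can be chosen with $t_l-t_r=t+o(1)$. Passing to subsequences gives both $\Phi_t(\omega)\subseteq\omega$ and $\omega\subseteq\Phi_t(\omega)$. ■

In particular, a run can converge only to a stationary point. For planar flows without constraints, area contraction is known to exclude recurrence [15], [16]. Here the semiflow need not be injective, and we give a direct argument.

*Theorem 2:* If $p\le2$ and the costs are $C^2$ and strongly convex, then every point of $\omega$ is stationary.

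*Proof:* The case $p=1$ embeds in the plane, with the sets $X_i\times\{0\}$ and the costs $g_i(x^1)+(x^2)^2$. So let $p=2$. The compact set $\mathcal A=\bigcap_{t\ge0}\Phi_t(S)$ is forward invariant, and it contains $\omega$ by Lemma 3.

*Step 1: $\mathcal A$ has zero area.* We may assume that $S$ has interior. Almost everywhere, $DP_i$ is symmetric with eigenvalues in $[0,1]$. By Lemma 1(a), $\nu_i(S)$ lies on a line, so $\operatorname{tr}DP_i\ge1$ almost everywhere in $S$. If $\nabla^2g_i\succeq\mu_0\mathrm{Id}$ with $\mu_0>0$, then (2) gives $\operatorname{div}W\le-\mu_0$ there.

The projection $P_S$ does not increase area. Hence, for small $h$, the map $R_h$ multiplies the area of any compact subset of $S$ by at most $1-\mu_0h+L^2h^2$.

By the area formula, almost every point of $\Phi_t(S)$ equals $\Phi_t(y)$ for an interior point $y$ where $\Phi_t$ has an invertible derivative. On a small circle about $y$, the map $\Phi_t-\Phi_t(y)$ has winding number $\pm1$. By uniform convergence, $\Phi_t(y)\in(R_{t/N})^N(S)$ for all large $N$. Fatou's lemma now gives $\operatorname{area}\Phi_t(S)\le e^{-\mu_0t}\operatorname{area}S$, which proves the claim.

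*Step 2: a circle-valued function.* Suppose that $y_0\in\omega$ is not stationary. Then there are $q\in S$ and an open disc $\mathcal D$ about $y_0$ on which $\langle W(y),y-q\rangle<0$. A short initial arc of the orbit of $y_0$ lies in $\omega\cap\mathcal D$, and its distance to $q$ strictly decreases.

Use polar coordinates about $q$, and shorten the arc so that it lies in an open polar rectangle inside $\mathcal D$. By Step 1 and Fubini's theorem, the arc crosses a circle about $q$ that meets $\mathcal A$ in zero length. On this circle, choose two points of the rectangle outside $\mathcal A$, with angles below and above all angles of the arc. Short radial segments through these points miss $\mathcal A$. They are the sides of a closed polar rectangle $\mathcal B\subset\mathcal D$, which the arc crosses from the outer to the inner edge.

Let $\chi$ be nondecreasing and Lipschitz, with $\chi(\|y-q\|^2)$ equal to 0 up to the inner radius of $\mathcal B$ and to 1 from the outer radius on. Define
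$$\vartheta(y)=\exp\big(2\pi\mathrm i\,\chi(\|y-q\|^2)\big)\text{ on }\mathcal B,\qquad\vartheta(y)=1\text{ elsewhere}.$$
This function is continuous on the complement $U$ of the two radial sides, and $\mathcal A\subset U$.

*Step 3: a real lift.* Choose $T$ with $\Phi_T(S)\subset U$. The map $\vartheta\circ\Phi_T\circ P_S$ is continuous on the whole plane, so it has a continuous argument. Join $y$ to $P_Sy$ by a segment, and then follow the semiflow for time $T$. For $y\in\mathcal A$ this path stays in $\mathcal A$. Hence it stays in $U$ for all $y$ in a neighborhood $U_1$ of $\mathcal A$. By homotopy lifting, $\vartheta=e^{2\pi\mathrm i\Theta}$ on $U_1$ for a continuous real function $\Theta$.

Cover $\omega$ by finitely many discs in $U_1$ such that, on each disc, either $\Theta$ is constant, or the disc lies in $\mathcal D$ and $\Theta-\chi(\|y-q\|^2)$ is constant. For large $r$, two consecutive iterates lie in one disc. Then (9) gives
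$$\Theta(\bar y(r+1))\le\Theta(\bar y(r))+C\kappa(r).$$
So the bounded sequence $\Theta(\bar y(r))$ converges, and $\Theta$ is constant on $\omega$. But $\Theta$ drops by 1 along the arc crossing $\mathcal B$, a contradiction. ■

We turn to the remaining case. The next lemma places a given flow inside a damped scalar equation of order $p$. Its first step is the derivative embedding of Takens [17], and its last step is integrator backstepping. Write $\zeta=(\xi,\zeta^p)$ with $\xi\in\mathbb R^{p-1}$.

*Lemma 4:* Let $V$ be a smooth vector field without zeros on a compact $k$-dimensional manifold $M$ without boundary. Assume that $p\ge2k+2$, or that $V$ is the uniform rotation of a circle and $p\ge3$. Then there are $\gamma>0$ and a smooth compactly supported $F$ such that
$$Z(\zeta)=\big(\zeta^2,\dots,\zeta^p,\;F(\xi)-\gamma\zeta^p\big)$$
has the following properties:

(a) $Z\circ\hat J=D\hat J\,V$ for a map $\hat J:M\to\mathbb R^p$ whose first $p-1$ components form an embedding.

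(b) Near $\hat J(M)$ there is a smooth function $\mathcal L\ge0$ vanishing exactly on $\hat J(M)$. For some $\ell_0>0$, the set $\mathcal K=\{\mathcal L\le\ell_0\}$ is compact, and on it $Z\ne0$ and $\langle\nabla\mathcal L,Z\rangle\le-\mathcal L/2$.

*Proof:* Put $N=p-1$. We first find a smooth $h$ such that $J=(h,Vh,\dots,V^{N-1}h)$ is an embedding. For the circle, take $h=\cos$.

Otherwise, regard $M$ as a submanifold of a Euclidean space, and let $\mathcal P$ be the space of polynomials of degree at most $2N+1$. These realize any pair of $N$-jets at two distinct points, and $V=\partial_1$ in suitable local coordinates. Hence the linear maps $h\mapsto J(m)-J(m')$ for $m\ne m'$, and $h\mapsto DJ(m)u$ for tangent vectors $u\ne0$, are onto $\mathbb R^N$. The triples $(h,m,m')$ and $(h,m,u)$ at which they vanish form manifolds of dimension $\dim\mathcal P+2k-N<\dim\mathcal P$. Their projections to $\mathcal P$ are null sets, so almost every $h$ gives an injective immersion.

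Let $\Sigma\xi=(\xi^2,\dots,\xi^N,0)$ and $b=e_N$, so that $DJ\,V=\Sigma J+b\,V^Nh$. Choose $a$ such that $\Sigma+ba^\top$ has characteristic polynomial $(s+1)^N$. Choose an inner product with $\langle u,(\Sigma+ba^\top)u\rangle_*\le-\frac12\|u\|_*^2$ for all $u$.

In a tubular neighborhood of $J(M)$, let $J(\pi(\xi))$ be the nearest point to $\xi$ for this inner product. Set
$$\Delta=\xi-J(\pi(\xi)),\qquad F_0=(V^Nh)(\pi(\xi))+a^\top\Delta,\qquad Z_0=\Sigma\xi+bF_0 .$$
Then $Z_0=(DJ\,V)(\pi(\xi))+(\Sigma+ba^\top)\Delta$. The first term is tangent to $J(M)$, and so is orthogonal to $\Delta$.

Take $F=\gamma F_0+DF_0\,Z_0$ on a smaller closed tube, extended with compact support, and put $\Delta'=\zeta^p-F_0(\xi)$. Along $Z$ we have $\dot\xi=Z_0+b\Delta'$, and therefore
$$\tfrac d{dt}\tfrac12\|\Delta\|_*^2\le-\tfrac12\|\Delta\|_*^2+\|b\|_*\|\Delta\|_*|\Delta'|,\qquad\dot\Delta'=-(\gamma+DF_0\,b)\Delta' .$$
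For large $\gamma$, the function $\mathcal L=\frac12(\|\Delta\|_*^2+\Delta'^2)$ satisfies $\dot{\mathcal L}\le-\mathcal L/2$ on that tube. Its zero set is the image of $\hat J=(J,V^Nh)$, and substitution gives (a). Since $V$ has no zeros, a small $\ell_0$ gives (b). ■

*Theorem 3:* Let $n\ge3$, and let $M$, $V$ and $p$ be as in Lemma 4, with flow $\varphi_t$. Fix the graphs and the step-sizes. Suppose that $\sigma$ is constant on an interval of length greater than $8C_0\beta(0)/(1-\rho)$, which is always true for $\sigma(t)=\min\{t,1\}$.

Then there exist polytopes $X_i$, smooth strongly convex costs of which only $g_1$ may be nonquadratic, an embedding $\iota:M\to\mathbb R^p$, and $\mu>0$ with the following properties. They hold for an open set of initial values, which contains all those with $y_1(0)=\dots=y_n(0)\in\iota(M)$.

(a) There are $m(r)\in M$ such that, for every $i$ and every $\tau>0$,
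$$\lim_{r\to\infty}\ \max_{l:\;0\le t_l-t_r\le\tau}\big\|x_i(l+1)-\iota\big(\varphi_{\mu(t_l-t_r)}m(r)\big)\big\|=0 .$$

(b) No limit point is stationary, and neither $x_i(r)$ nor $s_1(r)$ converges. If every forward orbit of $V$ is dense, then $\omega=\iota(M)$.

(c) If $n\ge4$, the $X_i$ can be axis-parallel boxes. In that case, the absence of stationary limit points persists under all sufficiently small changes of the box bounds, together with $C^1$-small changes of the costs among convex $C^2$ functions.

*Proof:* Let $\sigma$ be constant on $(c-\ell,c+\ell)$, where $c\ge\ell>4C_0\beta(0)/(1-\rho)$.

*Step 1: the sets.* Take either
$$u_1=e_p,\qquad u_{2},u_{3}=\pm\tfrac{\sqrt3}2e_{p-1}-\tfrac12e_p$$
or, for (c), $u_1=-u_3=e_p$ and $u_2=-u_4=e_{p-1}$. Set $u_i=0$ for the remaining agents, and $Q_i=\mathrm{Id}-u_iu_i^\top$. In both cases $\sum_iu_i=0$, and $\sum_iQ_i$ is diagonal.

Let $X_i=\{x\in[-3c,3c]^p:\langle u_i,x\rangle\ge c\}$ if $u_i\ne0$, and let $X_i$ be the whole cube otherwise. For $\|x\|<\ell$,
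$$P_ix=Q_ix+cu_i,\qquad f_i(x)=-\sigma(c)u_i . \tag{10}$$
So this ball lies in $S$. The corrections in (4) cancel exactly whenever all $x_i(r+1)$ lie in it, even if these points differ.

*Step 2: the costs.* Write $x'=(x^1,\dots,x^{p-1})$ and $\theta_i=\langle u_i,x\rangle-c$. Let $u$ be a unit vector in the span of $e_{p-1}$ and $e_p$ with $u\perp u_2$. For a smooth compactly supported function $\phi(x')$, define
$$\begin{aligned}\tilde g_1&=\tfrac12\|x-cu_1\|^2+\tfrac12\sum_{l=1}^{p-2}x^lx^{l+1}-\delta\sin(\theta_1/\delta)\,\phi(x')+K\theta_1^2\\ \tilde g_2&=\tfrac12\|x-cu_2\|^2+\tfrac12\theta_2\langle u,x\rangle\\ \tilde g_i&=\tfrac12\|x-cu_i\|^2,\qquad i\ge3 .\end{aligned}$$
The costs with $i\ge2$ are strongly convex. The $x'$-block of $\nabla^2\tilde g_1$ is a fixed positive definite matrix plus $O(\delta)$, and the mixed block is bounded. Thus $\tilde g_1$ is strongly convex if $\delta>0$ is small and $K$ is then taken large.

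For $u_i\ne0$, we have $\theta_i=0$ at the point $P_ix$ in (10). Hence, for $\|x\|<\ell$,
$$\sum_i\nabla\tilde g_i(P_ix)=Ax-\phi(x')e_p$$
where
$$A=\sum_iQ_i+\tfrac12\sum_{l=1}^{p-2}\big(e_le_{l+1}^\top+e_{l+1}e_l^\top\big)+\tfrac12u_2u^\top .$$
The matrix $A$ is tridiagonal, its superdiagonal entries are nonzero, and its trace is positive.

*Step 3: the drift.* Take $\gamma$, $F$, $\mathcal L$ and $\mathcal K$ from Lemma 4, and put $\lambda=\gamma/\operatorname{tr}A$. Let $T$ have the rows $\Lambda e_1^\top(-\lambda A)^l$, $l=0,\dots,p-1$. This matrix is lower triangular and invertible. Choose $\Lambda$ so large that $\|x\|\le\ell/2$ on $T^{-1}\mathcal K$.

By the Cayley–Hamilton theorem, the change of variables $\zeta=Tx$ turns the field $\lambda(-Ax+\phi(x')e_p)$ into
$$\Big(\zeta^2,\dots,\zeta^p,\;-\gamma\zeta^p-\sum_{l<p}a_l\zeta^l+\lambda T_{pp}\phi(x')\Big)$$
with constants $a_l$ independent of $\phi$. The vector $\xi$ is an invertible linear function of $x'$. We can therefore choose $\phi$ so that this field equals $Z$ whenever $\|x\|<\ell$.

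Set $g_i=n\mu\lambda\tilde g_i$ and $\iota=T^{-1}\hat J$. Then $TW(x)=\mu Z(Tx)$ for $\|x\|<\ell$.

*Step 4: the iteration.* For small $\mu$, the gradients have norm at most $1/2$ on $[-4c,4c]^p$. So (3) holds with $D=1$, independently of $\mu$. By the choice of $\ell$, there is $\bar m>0$ such that $m_0\le\bar m$ implies $\sup_r\varepsilon(r)<\ell/2$.

Put $\zeta(r)=T\bar y(r)$, and take initial values with $m_0<\bar m$ and $\mathcal L(\zeta(0))<\ell_0/2$. As long as $\zeta(r)\in\mathcal K$, all $x_i(r+1)$ lie in the ball of Step 1. Hence
$$\zeta(r+1)=\zeta(r)+\mu\alpha(r)\big(Z(\zeta(r))+e(r)\big),\qquad\|e(r)\|\le C\varepsilon(r). \tag{11}$$
For small $\mu$, Taylor's formula gives
$$\mathcal L(\zeta(r+1))\le\Big(1-\frac{\mu\alpha(r)}2\Big)\mathcal L(\zeta(r))+C\mu\alpha(r)\big(\|e(r)\|+\alpha(r)\big) \tag{12}$$
with constants independent of $\mu$. Choose $\mu$ so small that the last terms, bounded using (11) with $m_0=\bar m$, have sum less than $\ell_0/4$. By induction, $\zeta(r)\in\mathcal K$ for all $r$. Since $\sum_r\alpha(r)=\infty$, we also get $\mathcal L(\zeta(r))\to0$.

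Choose $m(r)$ with $\zeta(r)-\hat J(m(r))\to0$. The recursion (11) is Euler's method for the Lipschitz field $\mu Z$, with vanishing steps and errors. Gronwall's inequality, Lemma 4(a) and (3) give (a).

By (a), $\omega$ is a nonempty, closed, forward invariant subset of $\iota(M)$. It lies in the interior of $S$, and $W\ne0$ on it. It contains a nonconstant orbit, and $Q_1\circ\iota$ is injective, so $s_1(r)$ does not converge. This proves (b).

For (c), a small change of the bounds leaves the vectors $f_i$ unchanged on the region visited, so they still cancel. The perturbation adds to $e(r)$ a term of norm at most $\eta$, where $\eta$ is as small as we please. Then (12) gives
$$\mathcal L(\zeta(r))\le\max\{\mathcal L(\zeta(0)),2C\eta\}+\ell_0/4<\ell_0 .$$
For small $\eta$, the perturbed drift has no zero on $T^{-1}\mathcal K$, and this set remains in the interior of the compromise set. ■

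*Remark 2:* Theorem 3 gives limit sets that are circles in $\mathbb R^3$, and tori of any dimension in larger spaces. It applies to chaotic flows, such as geodesic flows of compact negatively curved manifolds. A flow with equilibria is obtained as a factor, by taking its product with a circle rotation. The tracking in (a) is over windows of each fixed length, and we do not claim that one orbit is followed forever. The exact cancellation of the corrections can be destroyed by tilting a face, but for boxes it is stable, as (c) shows.

*Theorem 4:* Fix $n\ge2$, $p\ge1$ and a force $\sigma$ satisfying Assumption 2. The following statements are equivalent:

(i) Every limit point of (1) is stationary, for all nonempty compact convex sets, all $C^2$ strongly convex costs, all initial values, and all graphs and step-sizes satisfying Assumptions 1 and 3.

(ii) $\sigma$ is strictly increasing, or $n=2$, or $p\le2$.

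*Proof:* If (ii) fails, apply Theorem 3 to the rotation of a circle and the complete graph, for which $C_0=0$. This shows that (i) fails.

Conversely, the case $p\le2$ is Theorem 2. If $\sigma$ is strictly increasing, Theorem 1 gives convergence to the minimizer of $\frac1n\sum_ig_i(x-\nu_i)$ on $S$, which is stationary.

If $n=2$, then $\omega\subseteq S^*=a^*+Iv$. On this segment $W$ is constant, and $\langle W,a-a^*\rangle\le0$ for all $a\in E$. If $\langle W,v\rangle=0$, every point of the segment is stationary. Otherwise, the semiflow moves along the segment at constant speed and stops at a stationary endpoint. Since $\omega\subseteq\Phi_t(S^*)$ for all $t$ by Lemma 3, (i) follows. ■

**Numerical example:** The following instance has quadratic costs and can be solved in closed form, so no simulation is needed. Take six agents $(j,\pm)$, $j=1,2,3$, with indices modulo 3, and
$$X_{j,\pm}=\{x\in[-10,10]^3:\pm x^j\ge5\}$$
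$$g_{j,\pm}(x)=\tfrac12\sum_{l\ne j}(x^l)^2+4x^{j+1}(x^j\mp5)+9(x^j\mp5)^2 .$$
Each cost is strongly convex. Use the complete graph, the initial values $y_i(0)=(1,-1,0)$, and the force and step-sizes of the simulation in [1]:
$$\sigma(t)=\min\{t,1\},\qquad\alpha(r)=\frac1{r+1},\qquad\beta(r)=\frac1{r+1}+\frac1{(r+1)^{0.6}} .$$
For $\|x\|<4$ the corrections cancel, and $W(x)=-\frac23(x+2\Pi x)$, where $(\Pi x)^j=x^{j+1}$. On the plane $x^1+x^2+x^3=0$, this map is $2/\sqrt3$ times a rotation by a right angle. Therefore
$$\|\bar y(r)\|^2=2\prod_{l=1}^r\Big(1+\frac4{3l^2}\Big)\ \uparrow\ \frac{2\sinh(2\pi/\sqrt3)}{2\pi/\sqrt3}\approx3.22^2<4^2 .$$
The angles of rotation tend to zero and have an infinite sum. So the limit set is the whole circle of radius about $3.22$ in that plane.

If the force is changed to $\sigma(t)=t/(1+t)$, symmetry and Lemma 1(a) give $S=\{0\}$. By Theorem 1, all estimates then converge to $0$, from every initial value and on every graph sequence satisfying Assumption 1.

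**Conclusion:** We have determined when the push-sum based algorithm of [1] is guaranteed to have only stationary limit points, for conflicting compact convex constraints and $C^2$ strongly convex costs. With a hard saturation, this guarantee holds for two agents and in dimension at most two. It fails in all other cases, and in high dimension three agents can follow any equilibrium-free smooth flow on a compact manifold. Replacing the normalization $\max\{1,\|s_i-x_i\|\}$ by $1+\|s_i-x_i\|$ restores convergence to the cheapest compromise, with no additional communication. In the plane we have proved only stationarity, and whether the whole sequence must converge there is left open.
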